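# Memory Matters: How Large a Learned Policy Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy gradient (DynPG) solves a discounted Markov decision process (MDP) through a sequence of contextual bandits. It stores about $H=(1-\gamma)^{-1}$ policies, although a single stationary policy is optimal. We show that with function approximation this overhead is unavoidable. Under the completeness and coverage assumptions that make DynPG sample efficient for a policy class $\Pi$, any learner whose output can be written with $m\log_2|\Pi|$ bits needs $\exp(\Omega(H/m))$ episodes, up to a polynomial factor. This holds even though $\Pi$ contains an optimal policy and the learner can reset to that policy's state distribution. DynPG is thereby separated exponentially from every method that returns one policy of the size of a member of $\Pi$. When a teacher policy is available, we determine the whole trade-off for every number $A$ of actions: the sample complexity is $\exp(\tilde\Theta(\min\{H/m,\,AH/m^2\}))$ up to polynomial factors. An efficiently trained student must therefore, in the worst case, be $\tilde\Theta(\min\{H,\sqrt{AH}\})$ times larger than the optimal policy.

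## 1 Introduction

### 1.1 Motivation

Every finite discounted MDP has an optimal stationary policy, and most policy gradient (PG) methods accordingly train a single policy. DynPG (Klein et al., 2024) instead builds a stack of policies, training each against the frozen ones that act after it. For tabular softmax policies this gives a complexity polynomial in the effective horizon $H$, whereas vanilla PG can take exponential time (Li et al., 2023).

This comparison involves only one competitor, and natural PG is also fast in the tabular case (Agarwal et al., 2021). Moreover, Klein et al. show that the last policy of the stack can be used alone if all errors are small in the supremum norm. For large environments they propose a variant, DynAC, which does not store the stack. These facts suggest that the stack is dispensable, which leads to our questions:

> **Is the stack a feature of one algorithm or a requirement of the problem? If a class contains an optimal policy, how large must a good policy be when it is learned from few samples?**

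We say that a learner has *size* $m$ if its output takes as many bits as $m$ members of the class, in any encoding. For contextual bandits, empirical maximization has size one. For MDPs the answer is summarized in Table 1.

**Table 1.** Episodes needed at size $m$ and small constant accuracy, up to polynomial factors.

| Setting | Complexity bound | Reference |
|---|---|---|
| Completeness and coverage, DynPG | polynomial, with $m=O(H)$ | known, Prop. 2.4 |
| Completeness and coverage, upper bound | $\exp(\tilde O(H/m))$ | **Thm. 4.2** |
| Completeness and coverage, lower bound with polynomially many actions | $\exp(\Omega(H/m))$ | **Thm. 4.3** |
| Teacher, any $A\ge2$, upper and lower bound | $\exp(\tilde\Theta(\min\{H/m,AH/m^2\}))$ | **Thms. 4.2, 4.4** |

### 1.2 Related work

DynPG is a gradient-based form of policy search by dynamic programming (PSDP; Bagnell et al., 2003). Scherrer (2014) observed that PSDP and conservative policy iteration (Kakade and Langford, 2002) need coverage of the optimal policy only, but store many policies. He also proved upper bounds for the $m$-policy scheme of Scherrer and Lesner (2012), which involve stronger coverage coefficients. These results do not say whether the storage is necessary. Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds for policy learning with resets when completeness is dropped. We keep completeness, so PSDP succeeds, and restrict only the length of the output.

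Our upper bound uses the reduction to online learning of Ross and Bagnell (2014). Its rotation rule is a periodic relative of forward training (Ross and Bagnell, 2010). Its voting rule borrows the idea that differential privacy lets about $\sqrt H$ independent objects withstand $H$ adaptive queries (Dwork et al., 2015; Hassidim et al., 2020).

The lower bounds build on traitor tracing (Chor et al., 1994) and fingerprinting codes (Tardos, 2003), as used in adaptive data analysis by Hardt and Ullman (2014) and Steinke and Ullman (2015). The benefit of large alphabets for such codes is known (Boesten and Škorić, 2011). The closest work technically is that of Dinur et al. (2023), who convert sample lower bounds for adaptive data analysis into space lower bounds. We use an information-theoretic form of their encryption step.

Our setting adds two difficulties. A short optimal policy *does* exist, and it must stay hidden from a learner who may know every key and chooses its own trajectories. The class must also be exactly closed under policy improvement.

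### 1.3 Main contributions and outline

Section 2 defines the model. Section 3 introduces an algorithm that returns a committee of $m$ policies. Section 4.1 bounds its sample complexity. Section 4.2 gives the lower bound under the assumptions of DynPG, and Section 4.3 gives the lower bound for every number of actions. Section 5 draws the consequences for PG methods and for distillation. All proofs are in the appendix.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $A=|\mathcal A|\ge2$, rewards in $[0,1]$, $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. Values are normalized:

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1].$$

For a function $V$ on $\mathcal S$, put $Q^V=(1-\gamma)r+\gamma PV$ and $\mathcal T^*V(s)=\max_aQ^V(s,a)$. A policy is *greedy* for $V$ if it attains this maximum at every state. We write $V(\nu)=\mathbb E_{s\sim\nu}V(s)$. The initial distribution is $\rho$, the optimal value function is $V^*$, and $d^\pi_\rho=(1-\gamma)\sum_t\gamma^t\rho P_\pi^t$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

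**Learners and their size.** A learner knows $\mathcal S,\mathcal A,\gamma$ and a finite class $\Pi$ of at least two deterministic stationary policies. It runs at most $T\ge1$ episodes, each started from $\rho$ or from a reset distribution $\mu$, and returns a policy $\hat\pi$. It is *$\epsilon$-optimal* if $\mathbb E V^{\hat\pi}(\rho)\ge V^*(\rho)-\epsilon$.

The learner has *size* $m\in\mathbb N$ if $\hat\pi$ belongs to a list of at most $|\Pi|^m$ policies fixed before learning. The listed policies may be randomized, history dependent and unrelated to $\Pi$. Running time and memory during training are unrestricted.

**Assumptions.** A *schedule* is a finite or infinite sequence $(w_0,w_1,\dots)$ of distributions on $\Pi$. At time $t$ it draws a policy from $w_t$, independently of the past, and plays that policy's action. Rewards are counted until the schedule ends. Its *width* is the number of policies it can draw. A stack of $M$ policies and a stationary mixture of $M$ policies both have width at most $M$.

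**Assumption 2.1 (coverage).** Some optimal stationary policy $\pi^*$ satisfies $d^{\pi^*}_\rho\le C\mu$.

**Assumption 2.2 ($M$-completeness).** For every schedule $\sigma$ of width at most $M$, the class $\Pi$ contains a policy that is greedy for $V^\sigma$.

**Assumption 2.3 (teacher).** At each visited state the learner can ask for an action of a stationary policy $\beta$, and $\Pi$ contains a policy that is greedy for $V^\beta$.

The last assumption holds whenever $\beta$ is optimal and $\Pi$ contains an optimal policy. The teacher need not belong to $\Pi$.

**DynPG with a policy class.** Given a state $s$ and a continuation $\sigma$, play a uniformly random action $a$ and then follow $\sigma$. Let $\hat Q$ be the reward received at a random time that equals $t$ with probability $(1-\gamma)\gamma^t$. Then

$$\mathbb E\big[A\,\mathbf 1\{\pi(s)=a\}\,\hat Q\,\big|\,s\big]=Q^{V^\sigma}(s,\pi(s))\qquad\text{for all }\pi\in\Pi. \tag{1}$$

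Each epoch of DynPG solves the contextual bandit (1), with $s\sim\mu$ and $\sigma$ the current stack, and puts the solution at the front of the stack. Since we count only samples, we take the inner solver to be exact empirical maximization. DynPG then coincides with PSDP, and the following guarantee is standard (Bagnell et al., 2003; Scherrer, 2014).

**Proposition 2.4.** *Let $\epsilon\in(0,1)$ and $J=\lceil H\log(2/\epsilon)\rceil$. Under Assumptions 2.1 and 2.2 with $M\ge J$, DynPG is an $\epsilon$-optimal learner of size $J$ that uses $\tilde O(A^2C^2H^5\epsilon^{-2}\log|\Pi|)$ episodes.*

## 3 Policy Committees

### 3.1 Three rules

A learned policy determines which states it visits, so it can steer itself into the rare states where it errs. A committee $\pi_0,\dots,\pi_{m-1}\in\Pi$ limits the influence of each member on the trajectory. We combine the members in one of three ways.

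- **Rotation.** At time $t$, follow member $t\bmod m$.
- **Lottery.** At each time, follow a uniformly random member.
- **Soft vote.** Fix $\delta\le1/3$ and suppose $\eta:=2A\log(1/\delta)/m\le1$. If $n_a$ members propose action $a$, play $a$ with probability proportional to $\phi(n_a)=\log(1+\delta e^{\eta n_a})$.

The lottery and the soft vote are stationary policies. The soft vote nearly ignores actions with few supporters. For this reason one member changes its action distribution by only $\tilde O(A/m^2)$ in $\chi^2$-divergence.

### 3.2 The training algorithm

**Algorithm 1.** *Input:* a teacher $\beta$, a start distribution $\nu$, a rule, and integers $m,h,R$.

1. Let $w_1$ be uniform on $\Pi$, and set $\alpha=\sqrt{8\log|\Pi|/R}$.
2. For $i=1,\dots,R$:
   - Draw $m$ members independently from $w_i$, and draw $t$ uniformly from $\{0,\dots,h-1\}$.
   - Run the committee for $t$ steps from $\nu$, reaching a state $s$. Under rotation, replace the turns of member $t\bmod m$ by uniformly random actions.
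   - Obtain $(a,\hat Q)$ as in (1), with continuation $\beta$.
   - Set $w_{i+1}(\pi)\propto w_i(\pi)\exp(\alpha\,\mathbf 1\{\pi(s)=a\}\,\hat Q)$.
3. Draw $I$ uniformly from $\{1,\dots,R\}$ and return a committee of $m$ fresh draws from $w_I$.

The output is determined by its $m$ members, so the algorithm has size $m$.

## 4 Complexity Analysis

The trade-off is governed by the quantity

$$\Lambda=\min\Big\{\frac Hm,\ \frac{AH}{m^2}\Big\}.$$

Throughout, $\epsilon_0=1/1500$ and $c>0$ is a sufficiently small absolute constant.

### 4.1 Upper bounds

We first show that Algorithm 1 performs one step of policy improvement.

**Proposition 4.1.** *Let Assumption 2.3 hold. For $\xi\in(0,1)$ set $h=\lceil H\log(3H/\xi)\rceil$ and $\delta=\xi/(3h)$. The output of Algorithm 1 satisfies*

$$\mathbb E\,(\mathcal T^*V^\beta-V^{\hat\pi})_+(\nu)\le\xi$$

*in each of the following cases:*

1. *rotation, with $R\ge(3hA/\xi)^2A^{2h/m}\log|\Pi|$;*
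2. *lottery, with $m\ge3h^2/\xi$ and $R\ge(3hA/\xi)^2\log|\Pi|$;*
3. *soft vote, with $m\ge2A\log(1/\delta)$ and $R\ge A^2(6h/\xi)^4\exp\big(64Ah\log(1/\delta)/m^2\big)\log|\Pi|$.*

**Theorem 4.2.** *Let $m\in\mathbb N$ and $\epsilon\in(0,1)$.*

1. *Under Assumption 2.3, a learner of size $m$ achieves $\mathbb EV^{\hat\pi}(\rho)\ge V^\beta(\rho)-\epsilon$ with*
$$T\le\mathrm{poly}(A,H,1/\epsilon)\cdot\log|\Pi|\cdot\exp(\tilde O(\Lambda)).$$
2. *There is $M_0=\tilde O(CH^4/\epsilon)$ such that the following holds. Under Assumptions 2.1 and 2.2 with $M\ge M_0$, a learner of size $m$ is $\epsilon$-optimal without a teacher, with the same bound on $T$ up to a factor $\mathrm{poly}(C)$.*

### 4.2 Lower bound under the assumptions of DynPG

In both lower bounds the learner has two additional powers. It may query an optimal teacher, and it may start an episode from any state it has seen.

**Theorem 4.3.** *Let $\gamma\in(0,1)$, and let $m,M,A,n$ be positive integers with $A\ge512\,m(M+1)$ and $n\ge c^{-1}H\log A$. There are a class $\Pi$ with $n\le\log_2|\Pi|\le2n$ and a family of MDPs with $A$ actions such that:*

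1. *in each MDP, $\Pi$ is $M$-complete and contains an optimal policy $\pi^*$, and $\mu=d^{\pi^*}_\rho$;*
2. *every learner of size $m$ that is $\epsilon_0$-optimal on the whole family has*
$$T\ge\frac{c}{H^2\log A}\,\exp\Big(\frac{cH}{m}\Big).$$

The parameter $n$ can be arbitrarily large, so the overhead multiplies $\log|\Pi|$ and is not an additive term. Taking $M=M_0$ shows that the exponent $H/m$ in Theorem 4.2(2) is optimal up to logarithms, already with polynomially many actions.

The idea of the construction is as follows. Each state contains encrypted advice for exponentially many *users*, and a member of $\Pi$ consists of one user and one candidate key. The MDP revokes users whose advice is followed too often. A short policy can store only a few keys, and these are exhausted within one episode. A few hidden users are immune to revocation, and they supply the optimal policies in $\Pi$. Immunity becomes visible only through an attempted revocation, and an episode revokes only polynomially many users on average.

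### 4.3 Lower bound for every number of actions

With few actions, an action reveals less about whose advice was followed. The next theorem shows that the soft vote exploits this optimally.

**Theorem 4.4.** *Let $\gamma\in(0,1)$, and let $m\ge1$, $A\ge2$ and $n\ge c^{-1}H\log A$ be integers. There are a class $\Pi$ with $n\le\log_2|\Pi|\le2n$ and a family of MDPs with $A$ actions such that:*

1. *in each MDP, the teacher is optimal, $\Pi$ contains an optimal policy $\pi^*$, and $\mu=d^{\pi^*}_\rho$;*
2. *every learner of size $m$ that is $\epsilon_0$-optimal on the whole family has*
$$T\ge\frac{c}{H^2\log A}\,\exp\Big(\frac{c\,\Lambda}{\log^3(2m)}\Big).$$

## 5 Applications

### 5.1 Separating DynPG from all single-policy methods

Apply Theorem 4.3 with $M=\lceil H\log(2/\epsilon_0)\rceil$, $A=512\lceil H\rceil(M+1)$ and the smallest admissible $n$. Proposition 2.4 then gives the following.

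**Corollary 5.1.** *For each $m\le H$ there is a family with $A=O(H^2)$ and $\log|\Pi|=\tilde O(H)$ on which DynPG is $\epsilon_0$-optimal with size $O(H)$ and $\mathrm{poly}(H)$ episodes. On the same family, every $\epsilon_0$-optimal learner of size $m$ needs $e^{\Omega(H/m)}/\mathrm{poly}(H)$ episodes. In particular, polynomial sample complexity under the assumptions of DynPG requires size $\Omega(H/\log H)$.*

The length of the DynPG stack is thus optimal up to one logarithm. Constant $m$ covers vanilla PG, natural PG, PPO and DynAC whenever the deployed actor has $O(\log|\Pi|)$ bits, whatever critic, regularizer or exploration scheme is used in training. It also covers the last policy of DynPG used alone, and any attempt to compress the stack to that size after training. The stationary-policy guarantee of Klein et al. (2024) therefore does not extend from supremum-norm errors to completeness and coverage.

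### 5.2 The size of a distilled policy

Theorems 4.2(1) and 4.4 locate the threshold at which $\Lambda$ becomes polylogarithmic.

**Corollary 5.2.** *Suppose that the teacher is optimal, $\Pi$ contains an optimal policy and $A\le\mathrm{poly}(H)$. The least size at which $\epsilon_0$-optimal learning is possible with polynomially many episodes is, in the worst case, $\tilde\Theta(\min\{H,\sqrt{AH}\})$.*

Even with two actions and a perfect teacher, a student that is just large enough to represent an optimal policy can be too small to learn one.

## 6 Conclusion and Future Work

The storage used by DynPG reflects a gap between the size of an optimal policy and the size of a learnable one. We have shown that this gap can be nearly linear in the horizon, and we have determined the trade-off between size and samples up to logarithms in the exponent. Three questions remain open.

- Theorem 4.3 needs polynomially many actions, and Theorem 4.4 does not assert completeness. We have no matching lower bound under completeness with a constant number of actions.
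- The hard MDPs have long observations, with one field per user, although each member of $\Pi$ reads only one field. We do not know whether observations of polynomial length suffice.
- Algorithm 1 keeps weights on all of $\Pi$. Its guarantee concerns samples and output size, and a computationally efficient version would be of interest.

## Appendix A. Auxiliary Results

### A.1 Error propagation

**Lemma A.1** (cf. Scherrer, 2014). *Let Assumption 2.1 hold. Let $V_0,\dots,V_J:\mathcal S\to[0,1]$ be random functions such that $e_j=(\mathcal T^*V_j-V_{j+1})_+$ satisfies $\mathbb Ee_j(\mu)\le\xi$ for all $j<J$. Then $V^*(\rho)-\mathbb EV_J(\rho)\le\gamma^J+JHC\xi$.*

*Proof.* We have $V^*-V_{j+1}\le\gamma P_{\pi^*}(V^*-V_j)+e_j$ pointwise. Iterate this inequality and use $\gamma^i\rho P_{\pi^*}^i\le Hd_\rho^{\pi^*}\le HC\mu$. ∎

### A.2 A short string stores few keys

The next lemma is an information-theoretic version of the leakage argument of Dinur et al. (2023). The decomposition in its proof is that of Göös et al. (2016) and Coretti et al. (2018).

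**Lemma A.2.** *Let $k=(k_u)_{u\in U}$ be uniform on $(\mathbb F_2^n)^U$, and let $W$ be jointly distributed with $k$ and take at most $2^B$ values. Let the matrices $\Psi_u\in\mathbb F_2^{d\times n}$ be uniform, mutually independent and independent of $(k,W)$. Suppose that $\delta\in(0,1)$ and $|U|2^{d-n/2}\le\delta^2$. Then there is a set $K=K(k,W)\subseteq U$ with*

$$|K|\le\frac{2(B+2\log_2(1/\delta))}{n}$$

*such that replacing $\Psi_uk_u$, for $u\notin K$, by independent uniform vectors changes the law of $(W,K,(\Psi_u,\Psi_uk_u)_{u\in U})$ by at most $3\delta$ in total variation.*

*Proof.* The values $w$ with $\mathbb P(W=w)<\delta2^{-B}$ have total probability at most $\delta$. Condition on any other value $w$. We split the key space into parts, starting with $\mathcal R$ equal to the whole space.

While $\mathbb P(k\in\mathcal R\mid w)\ge\delta$, choose an inclusion-maximal set $K$ for which some $z$ satisfies

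$$\mathbb P(k_K=z\mid w,\ k\in\mathcal R)\ge2^{-n|K|/2}.$$

The empty set qualifies, so such a $K$ exists. Declare $\mathcal R\cap\{k_K=z\}$ a part and remove it from $\mathcal R$. The displayed probability is at most $2^B\delta^{-2}2^{-n|K|}$, which gives the bound on $|K|$. The rare values of $w$ and the final remainders have total probability at most $2\delta$, and there we set $K=\emptyset$.

Condition on one part, and put $U'=U\setminus K$. On this part $k_K$ is constant. By maximality, for each $I\subseteq U'$ every value of $k_I$ has probability at most $2^{-n|I|/2}$. Let $k'$ be a conditionally independent copy of $k$. Averaging over the matrices gives

$$\begin{aligned}2^{d|U'|}\,\mathbb P(\Psi_uk_u=\Psi_uk_u'\ \forall u\in U')&=\mathbb E\prod_{u\in U'}\big(1+(2^d-1)\mathbf 1\{k_u=k_u'\}\big)\\&\le\sum_{I\subseteq U'}2^{(d-n/2)|I|}\le e^{\delta^2}.\end{aligned}$$

Hence the expected $\chi^2$-divergence of $(\Psi_uk_u)_{u\in U'}$ from the uniform law, given the matrices, is at most $2\delta^2$. The expected total variation distance is then at most $\delta$. ∎

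### A.3 A fingerprinting inequality

Let $q\ge2$ be even and $L=32\log(64m)$. Draw $x_1,\dots,x_q$ independently. Each equals $-\infty$ with probability $1/32$, and is otherwise uniform on a finite grid in $[-L,0]$. Let $p_a\propto e^{x_a}$, with $p$ uniform if all coordinates are $-\infty$. Put $\lambda_a=|x_a|/L$ if $x_a$ is finite, and $\lambda_a=0$ otherwise.

**Lemma A.3.** *For a sufficiently fine grid, $\mathbb E\max_ap_a\le6L/q$ and the following holds. Let $0\le j\le4m$, let $c_1,\dots,c_j$ be independent draws from $p$, and let $f\in[q]$ be any function of these draws. Then*

$$L\,\mathbb E\Big[\lambda_f\sum_{i\le j}\big(\mathbf 1\{c_i=f\}-p_f\big)\Big]\ge\frac23-33\,\mathbb P(p_f=0). \tag{2}$$

*Proof.* There are finitely many functions $f$, and all quantities are continuous in the finite coordinates of $x$. It therefore suffices to prove both inequalities strictly for the uniform law on $[-L,0]$.

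Let $Y=\#\{a:x_a\ge-1\}$, which is binomial with parameters $q$ and $31/(32L)$. We have $\max_ap_a\le2e/(Y+1)$ and $\mathbb E(Y+1)^{-1}\le32L/(31q)$. This proves the first claim.

For the second, let $g_a(x)=\mathbb P(f=a\mid x)$ and $\varepsilon=\mathbb P(p_f=0)$. For finite $x_a$,

$$\frac{\partial g_a}{\partial x_a}=\mathbb E\Big[\mathbf 1\{f=a\}\sum_{i\le j}(\mathbf 1\{c_i=a\}-p_a)\,\Big|\,x\Big].$$

Integration by parts in $x_a$ gives

$$\int_{-L}^0\lambda_a\frac{\partial g_a}{\partial x_a}\,dx_a=\frac1L\int_{-L}^0g_a\,dx_a-g_a(-L,x_{-a}).$$

So the left side of (2) equals

$$\mathbb P(x_f>-\infty)-\frac{31}{32}\sum_a\mathbb E\,g_a(-L,x_{-a}). \tag{3}$$

The first term is at least $1-\varepsilon-32^{-2}$.

Call a coordinate *low* if it is at most $-31L/32$, which has probability at most $1/16$. Let $E_a$ be the event that at least $q/2$ of the coordinates other than $a$ are not low. If $E_a$ fails, at least $q/2$ of them are low. Therefore

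$$\sum_a\mathbb P(E_a^c)\le q\binom{q-1}{q/2}16^{-q/2}\le q\,2^{-q-2}\le\frac18.$$

On $E_a$, setting $x_a=-L$ gives $p_a\le(2/q)e^{-L/32}=1/(32mq)$. Conditioned on no draw being equal to $a$, the draws have the same law as for $x_a=-\infty$. Hence on $E_a$,

$$g_a(-L,x_{-a})\le g_a(-\infty,x_{-a})+\frac1{8q}.$$

Moreover, on $E_a$ the value $x_a=-\infty$ forces $p_a=0$, so $\frac1{32}\sum_a\mathbb E[\mathbf 1_{E_a}g_a(-\infty,x_{-a})]\le\varepsilon$. The sum in (3) is thus at most $\frac14+32\varepsilon$, and (3) is at least $0.74-33\varepsilon$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 2.4

Use $R$ samples per epoch. The estimates in (1) lie in $[0,A]$, and $\Pi$ contains a greedy policy for the current stack. By Hoeffding's maximal inequality, the values of the successive stacks satisfy the hypothesis of Lemma A.1 with $\xi=A\sqrt{\log|\Pi|/R}$. Take $R=\lceil(2JHCA/\epsilon)^2\log|\Pi|\rceil$. Since rewards are nonnegative, playing a fixed action after the stack ends does not lower its value. ∎

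### B.2 Proof of Proposition 4.1

Put $Q=Q^{V^\beta}$ and $\Delta(s,a)=\mathcal T^*V^\beta(s)-Q(s,a)\in[0,1]$. Let $g\in\Pi$ be greedy for $V^\beta$. For any policy $\pi$, telescoping gives

$$V^\pi(s)-V^\beta(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big[(\mathcal T^*V^\beta-V^\beta)(s_t)-\Delta(s_t,a_t)\big].$$

Since $\beta$ is stationary, $\mathcal T^*V^\beta\ge V^\beta$. We keep this nonnegative term only for $t=0$ and use $H\gamma^h\le\xi/3$. This yields

$$\mathbb E(\mathcal T^*V^\beta-V^{\hat\pi})_+(\nu)\le D+\frac\xi3,\qquad D:=\sum_{t<h}\mathbb E\,\Delta(s_t,a_t), \tag{4}$$

where the trajectory is generated by $\hat\pi$ from $\nu$. It remains to show $D\le2\xi/3$.

For a distribution $w$ on $\Pi$, let $\mathcal L_t(w)=\mathbb E\,\Delta(s,\pi'(s))$. Here $s$ is generated as in Algorithm 1 with weights $w$ and time $t$, and $\pi'\sim w$ is independent of $s$.

For gains in $[0,1]$, exponential weights with our rate $\alpha$ has regret at most $\sqrt{R\log|\Pi|/2}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (1), the conditional expected regret against $g$ in round $i$ is $(Ah)^{-1}\sum_{t<h}\mathcal L_t(w_i)$. Thus

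$$\mathcal L:=\frac1h\sum_{t<h}\mathbb E\,\mathcal L_t(w_I)\le A\sqrt{\log|\Pi|/R}. \tag{5}$$

We now condition on $w_I=w$ and compare $D$ with $\mathcal L$ for each rule.

*Rotation.* Member $t\bmod m$ has $\lfloor t/m\rfloor$ turns before time $t$. Replacing these by uniform actions lowers the probability of any trajectory by at most a factor $A^{\lfloor t/m\rfloor}$. It also makes $s_t$ independent of that member. Hence $D\le hA^{h/m}\mathcal L\le\xi/3$.

*Lottery.* With probability at least $1-t/m$, the index drawn at time $t$ has not been drawn before. In that case the corresponding member is independent of $s_t$. Hence $D\le h^2/m+h\mathcal L\le2\xi/3$.

*Soft vote.* The function $\phi$ satisfies

$$\eta n-\log(1/\delta)\le\phi(n)\le\delta+\eta n,\qquad0\le\phi'\le\eta\min\{1,\phi\}.$$

The normalizer $Z=\sum_a\phi(n_a)$ is therefore at least $\eta m/2$. Action $a$ then has probability at most $2n_a/m+\delta/A$. By symmetry among the members,

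$$\mathbb E\,\Delta(s_t,a_t)\le\delta+2\,\mathbb E\,\Delta(s_t,\pi_0(s_t)). \tag{6}$$

Replace $\pi_0$ by an independent draw from $w$. At a given state, let $v_a$ and $v_a'$ be the old and new weights, with sums $Z$ and $Z'$. They differ in at most two coordinates. In each of these, $|v_a-v_a'|\le\eta$ and $|v_a-v_a'|\le(e^\eta-1)v_a'\le2\eta v_a'$. Also $Z'\le Z+\eta\le2Z$. Bounding the variance of $v/v'$ by its mean squared distance from $1$ gives

$$\chi^2\Big(\frac vZ\,\Big\|\,\frac{v'}{Z'}\Big)\le\frac{Z'}{Z^2}\sum_a\frac{(v_a-v_a')^2}{v_a'}\le\frac{8\eta^2}{Z}\le\frac{16\eta}m.$$

Under the new committee, the likelihood ratio of the first $t\le h$ steps thus has second moment at most $e^{16\eta h/m}$. Under that committee $s_t$ is also independent of $\pi_0$. By Cauchy–Schwarz and $\Delta^2\le\Delta$,

$$\mathbb E\,\Delta(s_t,\pi_0(s_t))\le e^{8\eta h/m}\sqrt{\mathcal L_t(w)}.$$

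Combining this with (5), (6) and Jensen's inequality gives $D\le h\delta+2he^{8\eta h/m}\sqrt{\mathcal L}\le2\xi/3$. ∎

### B.3 Proof of Theorem 4.2

For part 1, apply Proposition 4.1 with $\nu=\rho$ and $\xi=\epsilon$, and recall that $\mathcal T^*V^\beta\ge V^\beta$. If $m\ge2A\log(1/\delta)$, use the soft vote. In this case $\Lambda=AH/m^2$. Otherwise use rotation, and note that then $H/m\le2\log(1/\delta)\,\Lambda$.

For part 2, set $J=\lceil H\log(4/\epsilon)\rceil$, $\xi=\epsilon/(4JHC)$ and $M_0=\lceil3h^2/\xi\rceil$, with $h$ as in Proposition 4.1. Start from any $\beta_0\in\Pi$. Let $\beta_{j+1}$ be the lottery of $M_0$ members that Algorithm 1 returns for the teacher $\beta_j$ and $\nu=\mu$.

Each $\beta_j$ is a stationary schedule of width at most $M_0$, so it satisfies Assumption 2.3. Proposition 4.1 and Lemma A.1 give $\mathbb EV^{\beta_J}(\rho)\ge V^*(\rho)-\epsilon/2$. Finally, apply part 1 to the teacher $\beta_J$ with accuracy $\epsilon/2$. ∎

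## Appendix C. Proofs of the Lower Bounds

We define an abstract game, turn it into a family of MDPs, and then construct two such games.

### C.1 Tracing games

A *tracing game* lasts $\ell=\lfloor H\rfloor$ rounds. Its set of users is $U=[G]\times[N]$, and the first coordinate $\tau(u)$ is the *type* of user $u$. Its actions are the elements of $[G]\times\mathbb F_2^b$.

Each round draws an independent copy of a finitely valued variable $X$. Given $X$, each user independently draws a *hint* $c_u\in\mathbb F_2^b$, whose law depends only on $X$ and $\tau(u)$. The reward $r(X,a)$ lies in $\{0,1\}$. Hints are always correct, meaning that $r(X,(\tau(u),c_u))=1$.

Each user has a score, which starts at zero and changes by a function of $(X,\tau(u),c_u,a)$. Once the score reaches a threshold $\theta$, it is frozen and the user is *revoked*. An unrevoked user is *told* $c_u$. A revoked user is told $\psi(c_u)$, for a fixed map $\psi$.

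We require two properties.

- **(T1)** For each fixed sequence of actions, the number $Y$ of revoked users satisfies $\mathbb Ee^Y\le e^{2\ell}$.
- **(T2)** For each set $K$ of at most $4m$ users, every strategy that sees only past rewards and what the users in $K$ are told has at least $\ell/132$ rounds of zero reward in expectation.

### C.2 From a game to a family of MDPs

Suppose that $G2^b\le A$ and $N\le e^\ell$. Surplus actions are copies of an existing action. Put $\delta=1/2112$. For small $c$, the condition $n\ge c^{-1}H\log A$ implies

$$n\ge2\big(\ell b+\log_2|U|+2\log_2(1/\delta)\big). \tag{7}$$

In each round we also draw one extra hint $c_0$ of type 1, which belongs to no user. The *draw* of a round consists of $X$ and all hints. A *hidden state* consists of the round number, the scores and the current draw. Identify the finite set of possible hidden states with a cyclic group $\mathcal Z$, and let $\Omega$ be a finite set with $|\Omega|\ge(N\ell)^2/\delta$.

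**States and policies.** The state space consists of a terminal state $\bot$ and all tuples

$$s=\big(\omega,\zeta,(\Phi_u,y_u)_{u\in U}\big),\qquad\omega\in\Omega,\ \ \zeta\in\mathcal Z,\ \ \Phi_u\in\mathbb F_2^{b\times n},\ \ y_u\in\mathbb F_2^b.$$

The class $\Pi$ consists of the policies

$$\pi_{u,v}(s)=(\tau(u),\ y_u+\Phi_uv),\qquad u\in U,\ v\in\mathbb F_2^n,$$

with a fixed action at $\bot$. By (7), $n\le\log_2|\Pi|\le3n/2$.

**Dynamics.** An MDP of the family is specified by three objects:

- keys $k_u\in\mathbb F_2^n$ for all $u\in U$;
- one *immune* user $u_\tau^*$ of each type $\tau$;
- a mask $F:\Omega\to\mathcal Z$.

An immune user is always told its true hint, whatever its score. A hidden state $z$ is displayed by drawing $\omega$ and all $\Phi_u$ uniformly and setting

$$\zeta=z+F(\omega),\qquad y_u=(\text{what }u\text{ is told})+\Phi_uk_u.$$

Call a state *valid* if it can arise in this way. A valid state determines $z=\zeta-F(\omega)$. An action there earns the reward of the game, and the next state is a fresh display of the next hidden state. After the last round the next state is $\bot$. All other states give zero reward and lead to $\bot$. The distribution $\rho$ displays the first round. This defines a finite MDP.

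The policy $\pi^*=\pi_{u_1^*,k_{u_1^*}}$ earns reward one at every valid state, so it is optimal. The teacher plays $(1,c_0)$ and is optimal for the same reason. We set $\mu=d_\rho^{\pi^*}$.

**Proposition C.1.** *If (T1) and (T2) hold, every learner of size $m$ that is $\epsilon_0$-optimal on this family satisfies*

$$T+1>\frac{N}{3168\,\ell^2\log A}.$$

*Proof.* Suppose not, so that in particular $T+1\le N$. Draw the keys, the immune users and the mask independently and uniformly. Run the learner, and let $W$ be the index of its output in the list. Then run the output for one *test episode* from $\rho$. We modify this experiment in three steps.

**Step 1: removing the mask.** At most $N\ell$ states are displayed. Except with probability $\delta$, their values of $\omega$ are distinct, and then their values of $\zeta$ are independent and uniform. At a cost of $\delta$ in total variation, we replace all pairs $(\omega,\zeta)$ by independent noise. The scores of immune users now influence nothing observable.

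A reset to $\mu$ is generated by letting $\pi^*$ play a random number of unobserved rounds. In those rounds, swap $c_{u_1^*}$ with $c_0$. The two hints are exchangeable, so the law of the draws is preserved, and only the score of $u_1^*$ is affected. We may therefore let the teacher play the unobserved rounds.

**Step 2: removing immunity.** Run the experiment a second time with the same randomness, but with no immune users. The two runs agree unless some $u^*_\tau$ is revoked in the second run. By Step 1, the second run is independent of the identities $u^*_\tau$.

Generate in advance a table of $(T+1)\times\ell$ independent draws. Each episode uses its own row for the rounds it newly generates. Even with restarts, every history of hidden states is specified by one row and one action per round. There are at most $((T+1)A)^\ell$ such specifications, and (T1) applies to each of them.

Let $Y_{\max}$ be the largest number of users revoked under any specification. By Jensen's inequality,

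$$\mathbb EY_{\max}\le\ell\log((T+1)A)+2\ell\le6\ell^2\log A.$$

In total at most $(T+1)Y_{\max}$ users are ever revoked. Each is immune with probability $1/N$. The two runs therefore differ with probability at most $6(T+1)\ell^2\log A/N\le1/528$.

**Step 3: removing most keys.** In the experiment without immunity, stack the $\ell$ matrices $\Phi_u$ of the test episode into a matrix $\Psi_u$. These matrices and the draws of the test episode are independent of $(k,W)$.

By (7), Lemma A.2 applies with $d=\ell b$ and $B=3mn/2$. It gives a set $K$ with $|K|\le3m+1\le4m$. At a cost of $3\delta$, we replace the pads $\Psi_uk_u$ for $u\notin K$ by uniform vectors. In every round, the fields $y_u$ with $u\notin K$ are then independent noise.

Condition on $W$, on $K$, on the matrices and on the pads of $K$. All of these are independent of the draws of the test episode. The tested policy is now a strategy of the kind described in (T2), so it has at least $\ell/132$ rounds of zero reward in expectation.

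**Conclusion.** The number of such rounds lies in $[0,\ell]$. In the original experiment its expectation is therefore at least

$$\ell\Big(\frac1{132}-4\delta-\frac1{528}\Big)=\frac\ell{264}.$$

Each such round costs at least $(1-\gamma)\gamma^{\ell-1}\ge1/(eH)$ in value, and $\ell\ge H/2$. The suboptimality averaged over the family is thus at least $1/(528e)>\epsilon_0$, a contradiction. ∎

In both games below we may assume $\theta\ge1$. Otherwise the asserted lower bound on $T$ is less than one for small $c$, and the construction with $\theta=N=1$ satisfies the remaining claims.

### C.3 Proof of Theorem 4.3

**The game.** Let $G=M+1$, and let $q=2^{b-1}$ be the power of two in $[128m,256m)$. Then $G2^b\le A$. Set $\theta=\lfloor\ell/(8m)\rfloor$ and $N=\lfloor e^\theta\rfloor$.

Write an action as $(\tau,j,x)$, with a *slot* $j\in\mathbb F_2^{b-1}$ and a bit $x$. The variable $X=(x_{\tau,j})$ consists of independent uniform bits, and the reward is $\mathbf 1\{x=x_{\tau,j}\}$. User $u$ draws a uniform slot $j_u$ and has the hint $(j_u,x_{\tau(u),j_u})$. Its score increases by one if the action has type $\tau(u)$ and slot $j_u$, and is otherwise unchanged. Finally, $\psi(j,x)=(j,0)$.

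**Property (T1).** For a fixed action sequence, users are revoked independently. Since $\ell/\theta\le16m$, each is revoked with probability at most

$$\binom\ell\theta q^{-\theta}\le\Big(\frac{e\ell}{\theta q}\Big)^\theta\le\Big(\frac e8\Big)^\theta\le\frac1N.$$

At most $\ell$ types are played, so at most $\ell N$ users can be revoked. Hence $\mathbb Ee^Y\le(1+(e-1)/N)^{\ell N}\le e^{2\ell}$.

**Property (T2).** Call a round *covered* if the action has the type and slot of an unrevoked user in $K$. Every covered round raises the score of such a user, so at most $4m\theta\le\ell/2$ rounds are covered.

Condition on the past and on the current slots. What $K$ is told depends only on the bits in the slots of its unrevoked members. An uncovered round therefore has reward zero with probability $1/2$. This gives at least $\ell/4$ rounds of zero reward in expectation.

**Completeness.** Let $\sigma$ be a schedule of width at most $M$. Since $G=M+1$, some type $\tau$ is used by none of its policies. We claim that $g=\pi_{u_\tau^*,k_{u_\tau^*}}$ is greedy for $V^\sigma$. Only valid states need to be checked.

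At a valid state $s$, the action $g(s)$ earns the maximal reward and leaves the scores of all types other than $\tau$ unchanged. Any other action $a$ leaves these scores at least as large. Run $\sigma$ after $g(s)$ and after $a$, using the same draws, matrices and choices of policies.

The slot played by $\pi_{u,v}$ is $j_u$ plus the slot coordinates of $\Phi_u(k_u+v)$, whether or not $u$ is revoked. The two continuations therefore play the same types and slots. It follows that each user occurring in $\sigma$ is revoked no earlier after $g(s)$ than after $a$.

Given the past, the expected reward of $\pi_{u,v}$ in a round is $1$ if $v=k_u$ and $u$ is immune or unrevoked. In every other case it is $1/2$. Indeed, for $v\ne k_u$ the last bit of $\Phi_u(k_u+v)$ is uniform and independent of the slot and of $X$. For a revoked, non-immune user with the correct key, the bit played is $0$.

The expected reward in every later round is thus at least as large after $g(s)$. Hence $Q^{V^\sigma}(s,g(s))\ge Q^{V^\sigma}(s,a)$, and $\Pi$ is $M$-complete.

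Since $N\ge\frac12e^{H/(32m)}$ and $T+1\le2T$, Proposition C.1 proves the theorem. ∎

### C.4 Proof of Theorem 4.4

**The game.** Let $G=1$, and let $q=2^b$ be the power of two in $(A/2,A]$. Take $X=(x_a)_{a\le q}$, together with $L$, $p$ and $\lambda$, from Appendix A.3. Hints are drawn from $p$, the reward is $\mathbf 1\{p_a>0\}$, and $\psi\equiv0$. Set

$$\kappa=\min\Big\{1,\frac q{144mL^2}\Big\},\qquad\theta=\frac\ell{32mL},\qquad N=\lfloor e^{\kappa\theta}\rfloor.$$

When action $a$ is played, the score of an unrevoked user $u$ changes by

$$\lambda_a\big(\mathbf 1\{c_u=a\}-p_a\big)-\kappa p_a.$$

**Property (T1).** Fix the actions, and condition on $X$ in all rounds. The users are then independent. The variable $\Xi=\lambda_a(\mathbf 1\{c_u=a\}-p_a)$ has mean zero, absolute value at most one and second moment at most $p_a$. Hence

$$\mathbb Ee^{\kappa\Xi}\le1+\kappa^2p_a\le e^{\kappa^2p_a}.$$

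So $e^{\kappa\cdot\text{score}}$ is a supermartingale, and each user is revoked with probability at most $e^{-\kappa\theta}\le1/N$. This gives $\mathbb Ee^Y\le(1+(e-1)/N)^N\le e^2$.

**Property (T2).** Let $\varepsilon_t$ be the probability of reward zero in round $t$. Condition on the whole past and on the strategy's randomness. The action is then a function of the fresh hints of the unrevoked users in $K$, of whom there are at most $4m$.

By Lemma A.3, after averaging over the conditioning, the total score of $K$ increases in expectation by at least

$$\frac{2/3-33\varepsilon_t}L-4m\kappa\,\frac{6L}q\ \ge\ \frac{1/2-33\varepsilon_t}L.$$

No score exceeds $\theta+1\le2\theta$, so the final total is at most $8m\theta=\ell/(4L)$. Summing over the rounds gives $\ell/2-33\sum_t\varepsilon_t\le\ell/4$, that is, $\sum_t\varepsilon_t\ge\ell/132$.

Finally,

$$\kappa\theta=\min\Big\{\frac\ell{32mL},\ \frac{q\ell}{4608\,m^2L^3}\Big\}\ge\frac{c\,\Lambda}{\log^3(2m)},$$

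and Proposition C.1 proves the theorem. ∎
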